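# A One-Sided Analysis of Consistent Multi-Label Classification under Inexact Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial and complementary multi-label learning train classifiers from annotations that only rule out some irrelevant labels. Wang et al. (2026) proposed corrected risk estimators for the Hamming and ranking losses in this setting, and their main results bound the estimation errors of the minimizers. The existing proof establishes two-sided uniform convergence of a biased, nonlinear estimator. In this paper, we show that this step is unnecessary. Risk correction can only increase the empirical risk, so its effect has to be measured at just one classifier. We thereby obtain both estimation error bounds from two short lemmas and textbook inequalities. For the Hamming loss, our bound improves on the published one term by term, under weaker assumptions. For the ranking loss, the published statement drops a factor of 2 that its proof produces. We prove the statement with one term multiplied by $\sqrt2$, and show that it is false with any smaller multiplier.

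## 1 Introduction

In multi-label classification (MLC), an instance may have several relevant labels, and identifying all of them is costly. A cheaper annotation is a *candidate label set* that contains the relevant labels, or equivalently a set of *complementary labels* known to be irrelevant. The COMES framework of Wang et al. (2026) learns from such *inexact supervision*. It builds unbiased estimators of the Hamming and ranking risks, and corrects them with absolute values to reduce overfitting. Its main guarantees are two estimation error bounds, Theorems 3 and 6 of that paper.

In this paper, we investigate how simply these guarantees can be proved. The analysis of corrected risks goes back to Kiryo et al. (2017) in positive-unlabeled learning. Lu et al. (2020) and Hammoudeh and Lowd (2020) studied absolute-value corrections, and Wang et al. (2024) applied them to complementary labels. Recently, Su et al. (2026) bounded the bias of a corrected risk at a fixed classifier for label-subset queries.

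The closest arguments to ours are those of Kiryo et al. (2017) and Wang et al. (2026), which share one plan. They bound the bias uniformly over the model class, and then bound the two-sided uniform deviation of the corrected risk. The first step needs a positive lower bound on certain risks throughout the class. The second step is laborious because the corrected risk is not a sample average. It involves carrying a ghost sample through the correction, recentering the loss, contracting a second kind of Rademacher complexity, and converting back by closure under negation. Kiryo et al. already attributed their enlarged constants to this technique.

We instead regard the correction as a *non-negative penalty*. Suppose that $\tilde R\ge\hat R$ and that $\tilde g$ minimizes $\tilde R$. Then, for every fixed $g$,

$$R(\tilde g)\le\tilde R(g)+\sup_{g'}\big(R(g')-\hat R(g')\big).\tag{1}$$

The supremum involves only ordinary sample averages, and the correction appears only at $g$. Inequality (1) is the usual starting point for penalized empirical risk minimization (see, e.g., Bartlett et al., 2002). The relation $\tilde R\ge\hat R$ also appears in the two papers above, where it gives the sign of the bias. Our contribution is to use it to remove the uniform analysis of the corrected risk. Table 1 compares the proofs.

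*Table 1: Comparison of estimation error analyses for corrected risks.*

| Analysis | Bias is bounded | Positive lower bound on risks | Symmetrized quantity | Closure under negation |
|---|---|---|---|---|
| Kiryo et al. (2017) | on the whole class | needed | corrected risk | used |
| Wang et al. (2026) | on the whole class | needed | corrected risk | used |
| This paper | at one classifier | not needed | sample averages | not used |

Our results are the following.

- We give one short argument for both estimation error bounds, in the sampling model of the original proofs. It proves the Hamming bound at full strength, with the complexity terms divided by four.
- We show that the confidence term of the printed ranking bound is too small, and prove the bound with the best possible multiplier on that term.
- We also treat overlapping datasets, which the original proofs do not cover, at a cost logarithmic in the number of labels.

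For ease of comparison, Theorems 1–6 and Corollaries 1–2 are numbered like their counterparts in Wang et al. (2026). No result of that paper is used in our proofs.

## 2 Preliminaries

In this section, we fix the notation and state the two standard inequalities that we need.

### 2.1 Multi-Label Classification

Let $x$ be an instance and $y\in\{0,1\}^q$ its label vector. Write $\pi_j=p(y_j=1)$ and $w_j=1-\pi_j>0$. A decision function is a tuple $g=(g_1,\dots,g_q)\in\mathcal G^q$, where $\mathcal G$ is a uniformly bounded class of real functions. For a non-negative binary loss $\ell$, the Hamming and ranking $\ell$-risks are

$$R_{\rm H}(g)=\frac1q\sum_{j=1}^q\mathbb E\,\ell(g_j(x),y_j),\qquad R_{\rm R}(g)=\sum_{j<k}\mathbb E\big[\mathbb I(y_j\ne y_k)\,\ell(g_j(x)-g_k(x),y_j)\big].$$

The 0-1 Hamming risk is the expected fraction of labels with $\mathbb I(g_j(x)>0)\neq y_j$. The 0-1 ranking risk is the expected number of pairs with $y_j\ne y_k$ that the scores order incorrectly, with ties counted as $1/2$.

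In all finite-sample bounds, $\ell(\cdot,y)$ is bounded by $C$ on the arguments that occur. These are the scores $g_j(x)$ for the Hamming loss and the differences $g_j(x)-g_k(x)$ for the ranking loss, which is how the constant $C_\ell$ is used in the original proofs. The estimation error bounds also assume that $\ell(\cdot,y)$ is $L$-Lipschitz. We fix $\delta\in(0,1)$ and, as usual, take suprema to be measurable and minimizers to exist.

### 2.2 Multi-Label Classification under Inexact Supervision

The learner observes a candidate vector $s\in\{0,1\}^q$ in place of $y$, where $s_j=0$ implies $y_j=0$. The priors $\pi_j$ are known. Let $P$ be the law of $x$ and $P_j$ its law given $s_j=0$. For a law $Q$ and a function $u$, we abbreviate $\mathbb E_{x\sim Q}\,u(x)$ to $Qu$.

### 2.3 Standard Inequalities

Let $F$ be a function of independent random variables that changes by at most $c_i$ when the $i$-th variable is replaced. We call $F$ *$v$-stable* if $\sum_ic_i^2\le v$. The inequality of McDiarmid (1989) states that, for $t\ge0$,

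$$\mathbb P(F-\mathbb EF\ge t)\le e^{-2t^2/v},\qquad\mathbb P(F-\mathbb EF\le-t)\le e^{-2t^2/v}.\tag{2}$$

Let $\hat Q$ be the empirical law of $m$ i.i.d. draws $x_i\sim Q$. For a uniformly bounded class $\mathcal F$, let $\mathfrak R_{m,Q}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(x_i)\ge0$, where the $\sigma_i$ are independent uniform signs. For every $\Lambda$-Lipschitz $\phi:\mathbb R\to\mathbb R$, symmetrization and contraction give

$$\mathbb E\sup_{f\in\mathcal F}(Q-\hat Q)(\phi\circ f)\le2\Lambda\,\mathfrak R_{m,Q}(\mathcal F)\tag{3}$$

(Mohri et al., 2018, proof of Theorem 3.3, and Lemma 5.7). The original proofs also rely on McDiarmid's inequality, symmetrization and contraction.

## 3 Methodology

In this section, we describe the data and state two lemmas on risk correction. We then apply the lemmas to the first- and second-order strategies.

### 3.1 Data Generation Process

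Following Wang et al. (2026), we assume that $p(s_j=0\mid x,y_j=0)=p_j$ for a constant $p_j>0$.

**Lemma 1.** *For every bounded function $u$, we have $w_jP_ju=\mathbb E[(1-y_j)u(x)]$.*

See Appendix A.1 for the proof. The training data consist of a set $\mathcal D_{\rm U}$ of $n$ draws from $P$ and, for each $j$, a set $\mathcal D_j$ of $n_j\geq 1$ draws from $P_j$. Their empirical laws are $\hat P$ and $\hat P_j$. We write $\mathfrak R_{\rm U}=\mathfrak R_{n,P}(\mathcal G)$ and $\mathfrak R_j=\mathfrak R_{n_j,P_j}(\mathcal G)$.

The sample sizes are fixed and all draws are independent. This is the model in which Wang et al. (2026) prove their results: they factorize the joint density of the datasets and apply (2) to their points. Their algorithm copies the datasets from one annotated sample, which makes them dependent. We treat that case in Appendix C.

### 3.2 Risk Correction as a Penalty

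The first lemma reduces the estimation error to the bias at a single classifier.

**Lemma 2.** *Let $J$ be a bounded deterministic function of $g$. Let $\hat J\le\tilde J$ be bounded data-dependent functions of $g$, each changing by at most $c_i$, for every $g$, when the $i$-th data point is replaced. Let $v=\sum_ic_i^2$, and let $\tilde g$ minimize $\tilde J$. Then, for any fixed $g^*$, with probability at least $1-\delta$,*

$$J(\tilde g)-J(g^*)\le\mathbb E\sup_g\big(J(g)-\hat J(g)\big)+\big(\mathbb E\tilde J(g^*)-J(g^*)\big)+\sqrt{2v\ln(1/\delta)}.$$

The second lemma bounds the bias caused by an absolute value.

**Lemma 3.** *If $Z$ is $v$-stable and $\mathbb EZ\ge a\ge0$, then $0\le\mathbb E|Z|-\mathbb EZ\le\sqrt{2v}\,e^{-2a^2/v}$.*

The proofs are in Appendices A.2 and A.3. Because of the factor $\sqrt{2v}$, the bias vanishes with growing samples even when $a=0$.

### 3.3 First-Order Strategy

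Let $A_j(g)=P\ell(g_j,1)-w_jP_j\ell(g_j,1)$ and $B_j(g)=w_jP_j\ell(g_j,0)$.

**Theorem 1.** *We have $A_j(g)=\mathbb E[y_j\ell(g_j(x),1)]\ge0$ and $R_{\rm H}=\frac1q\sum_j(A_j+B_j)$.*

See Appendix A.4 for the proof. Define $\hat A_j$ and $\hat B_j$ by substituting the empirical laws. The unbiased and corrected estimators of COMES are

$$\hat R_{\rm H}=\frac1q\sum_j\big(\hat A_j+\hat B_j\big),\qquad\tilde R_{\rm H}=\frac1q\sum_j\big(|\hat A_j|+\hat B_j\big)\ge\hat R_{\rm H}.$$

For $\alpha\ge0$, put

$$v_j=C^2\Big(\frac1n+\frac{w_j^2}{n_j}\Big),\qquad v_{\rm H}=C^2\Big(\frac1n+\frac4{q^2}\sum_j\frac{w_j^2}{n_j}\Big),$$

$$\Delta_j=e^{-2\alpha^2/v_j},\qquad b_{\rm H}=\frac1q\sum_j\sqrt{2v_j}\,\Delta_j.$$

**Theorem 2.** *Fix $g$ with $A_j(g)\ge\alpha$ for all $j$. Then $0\le\mathbb E\tilde R_{\rm H}(g)-R_{\rm H}(g)\le b_{\rm H}$. Moreover, with probability at least $1-\delta$,*

$$|\tilde R_{\rm H}(g)-R_{\rm H}(g)|\le b_{\rm H}+\sqrt{v_{\rm H}\ln(2/\delta)/2}.$$

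See Appendix A.5 for the proof. Let $\tilde g_{\rm H}$ and $g^*_{\rm H}$ minimize $\tilde R_{\rm H}$ and $R_{\rm H}$ over $\mathcal G^q$.

**Theorem 3.** *Let $\alpha\ge0$ satisfy $A_j(g^*_{\rm H})\ge\alpha$ for all $j$; the value $\alpha=0$ is always allowed. With probability at least $1-\delta$,*

$$R_{\rm H}(\tilde g_{\rm H})-R_{\rm H}(g^*_{\rm H})\le2L\mathfrak R_{\rm U}+\frac{4L}q\sum_jw_j\mathfrak R_j+b_{\rm H}+\sqrt{2v_{\rm H}\ln(1/\delta)}.\tag{4}$$

See Appendix A.6 for the proof. In our notation, the bound in Theorem 3 of Wang et al. (2026) is

$$8L\mathfrak R_{\rm U}+\frac{16L}q\sum_jw_j\mathfrak R_j+\frac{4C}q\sum_j(1+w_j)\Delta_j+C\Big(\frac1{\sqrt n}+\frac2q\sum_j\frac{w_j}{\sqrt{n_j}}\Big)\sqrt{2\ln(1/\delta)},$$

with the same $\Delta_j$. It follows from (4) term by term, because

$$\sqrt{2v_j}\le2C(1+w_j),\qquad\sqrt{v_{\rm H}}\le C\Big(\frac1{\sqrt n}+\frac2q\sum_j\frac{w_j}{\sqrt{n_j}}\Big).$$

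In particular, the estimation error tends to zero in probability whenever the sample sizes grow and the complexities vanish. The next corollary passes to the 0-1 risk. In both corollaries, infima are taken over all measurable decision functions.

**Corollary 1.** *Let $\ell(z,1)=\phi(z)$ and $\ell(z,0)=\phi(-z)$, where $\phi$ is convex and $\phi'(0)<0$. Along any sequence on which $R_{\rm H}$ tends to its infimum, the 0-1 Hamming risk also tends to its infimum.*

This is a known calibration property (Bartlett et al., 2006; Gao and Zhou, 2013). For completeness, we prove it in Appendix A.7.

### 3.4 Second-Order Strategy

Here the loss is symmetric, meaning that $\ell(z,0)+\ell(z,1)=M$ for a constant $M$. This is the identity used in the original proof. For margin losses, it is equivalent to $\ell(z,y)+\ell(-z,y)=M$. Let $K=M\sum_{j<k}p(y_j=y_k=0)$, which does not depend on $g$.

**Theorem 4.** *We have*

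$$R_{\rm R}(g)+K=\sum_{j<k}\big(w_jP_j\ell(g_j-g_k,0)+w_kP_k\ell(g_j-g_k,1)\big).\tag{5}$$

See Appendix A.8 for the proof. Let $\hat R_{\rm R}$ be the right-hand side of (5) with the empirical laws. COMES corrects it by flooding (Ishida et al., 2020):

$$\tilde R_{\rm R}=|\hat R_{\rm R}-\beta|+\beta\ge\hat R_{\rm R},\qquad0\le\beta\le K.$$

For $\gamma\ge0$, put

$$a_j=\frac{(q-1)Cw_j}{\sqrt{n_j}},\qquad v_{\rm R}=\sum_ja_j^2,\qquad\Delta'=e^{-2\gamma^2/v_{\rm R}},\qquad b_{\rm R}=\sqrt{2v_{\rm R}}\,\Delta'.$$

**Theorem 5.** *Fix $g$ with $R_{\rm R}(g)\ge\gamma$. Then $0\le\mathbb E\tilde R_{\rm R}(g)-K-R_{\rm R}(g)\le b_{\rm R}$. Moreover, with probability at least $1-\delta$,*

$$|\tilde R_{\rm R}(g)-K-R_{\rm R}(g)|\le b_{\rm R}+\sqrt{v_{\rm R}\ln(2/\delta)/2}.$$

See Appendix A.9 for the proof. Let $\tilde g_{\rm R}$ and $g^*_{\rm R}$ minimize $\tilde R_{\rm R}$ and $R_{\rm R}$ over $\mathcal G^q$.

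**Theorem 6.** *Let $0\le\gamma\le R_{\rm R}(g^*_{\rm R})$. With probability at least $1-\delta$,*

$$R_{\rm R}(\tilde g_{\rm R})-R_{\rm R}(g^*_{\rm R})\le4L(q-1)\sum_jw_j\mathfrak R_j+b_{\rm R}+\sqrt{2v_{\rm R}\ln(1/\delta)}.\tag{6}$$

See Appendix A.10 for the proof. To compare with the original result, consider

$$U_\lambda=4L(q-1)\sum_jw_j\mathfrak R_j+\Big(2\beta+2C(q-1)\sum_jw_j\Big)\Delta'+\lambda\sqrt{\ln(1/\delta)}\sum_ja_j.$$

Theorem 6 of Wang et al. (2026) is printed with the bound $U_1$. Its proof bounds a uniform deviation by $U_1$ and the estimation error by twice that deviation, so it arrives at $2U_1$.

Since $\sqrt{v_{\rm R}}\le\sum_ja_j$, inequality (6) gives $U_{\sqrt2}$, which is smaller than $2U_1$. It gives the printed $U_1$ whenever $\max_ja_j\le\frac12\sum_ja_j$, because then $2v_{\rm R}\le(\sum_ja_j)^2$. In general the printed bound is false: Appendix B shows that $U_\lambda$ fails for every $\lambda<\sqrt2$.

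**Corollary 2.** *Let $\ell(z,1)=\phi(z)$ and $\ell(z,0)=\phi(-z)$, where $\phi$ is non-increasing, $\phi'(0)<0$ and $\phi(z)+\phi(-z)=M$. Along any sequence on which $R_{\rm R}$ tends to its infimum, the 0-1 ranking risk also tends to its infimum.*

This property is due to Gao and Zhou (2013). A direct proof is in Appendix A.11.

## 4 Conclusion

We analyzed the estimators of COMES by treating risk correction as a non-negative penalty. The uniform part of the analysis then concerns only sample averages, and the bias is needed at one classifier. This shortens the proofs, weakens their assumptions and settles the multiplier in the ranking bound. Like the original analysis, ours requires known class priors and instance-independent annotation.

## A Proofs

### A.1 Proof of Lemma 1

Since $s_j=0$ implies $y_j=0$, the assumption gives $\mathbb E[(1-s_j)u(x)]=p_j\,\mathbb E[(1-y_j)u(x)]$. The case $u=1$ gives $p(s_j=0)=p_jw_j$. Divide the first identity by the second. ∎

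### A.2 Proof of Lemma 2

Let $S=\sup_g(J(g)-\hat J(g))$. Then

$$J(\tilde g)\le\hat J(\tilde g)+S\le\tilde J(\tilde g)+S\le\tilde J(g^*)+S.$$

Replacing the $i$-th point changes each of $\tilde J(g^*)$ and $S$ by at most $c_i$, so their sum is $4v$-stable. By (2), it exceeds its mean by more than $\sqrt{2v\ln(1/\delta)}$ with probability at most $\delta$. Subtract $J(g^*)$. ∎

### A.3 Proof of Lemma 3

We have $|Z|-Z=2\max(-Z,0)\ge0$. By (2) and $(a+t)^2\ge a^2+t^2$,

$$\mathbb E|Z|-\mathbb EZ=2\int_0^\infty\mathbb P(Z<-t)\,dt\le2e^{-2a^2/v}\int_0^\infty e^{-2t^2/v}\,dt=\sqrt{\pi v/2}\;e^{-2a^2/v}.$$

Finally, $\pi/2\le2$. ∎

### A.4 Proof of Theorem 1

By Lemma 1, $A_j(g)=\mathbb E[y_j\ell(g_j(x),1)]$ and $B_j(g)=\mathbb E[(1-y_j)\ell(g_j(x),0)]$. Their sum is $\mathbb E\,\ell(g_j(x),y_j)$. ∎

### A.5 Proof of Theorem 2

Replacing a point of $\mathcal D_{\rm U}$ changes each $\hat A_j$ by at most $C/n$ and leaves each $\hat B_j$ unchanged. Replacing a point of $\mathcal D_j$ changes only $\hat A_j$ and $\hat B_j$, each by at most $w_jC/n_j$. Hence $\hat A_j(g)$ is $v_j$-stable. Likewise, $\hat R_{\rm H}(g)$ and $\tilde R_{\rm H}(g)$ both have differences at most $C/n$ and $2w_jC/(qn_j)$ in the two cases. The squares of these bounds sum to $v_{\rm H}$ over all data points.

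The bias equals $\frac1q\sum_j\big(\mathbb E|\hat A_j(g)|-\mathbb E\hat A_j(g)\big)$, so Lemma 3 gives the first claim. Applying (2) to $\tilde R_{\rm H}(g)$ gives the second. ∎

### A.6 Proof of Theorem 3

Apply Lemma 2 to $(R_{\rm H},\hat R_{\rm H},\tilde R_{\rm H})$. By Appendix A.5, we may take $v=v_{\rm H}$, and the bias at $g^*_{\rm H}$ is at most $b_{\rm H}$. For the remaining term, write

$$R_{\rm H}(g)-\hat R_{\rm H}(g)=\frac1q\sum_j\Big[(P-\hat P)\ell(g_j,1)+w_j(P_j-\hat P_j)\big(\ell(g_j,0)-\ell(g_j,1)\big)\Big].$$

Apply (3) to the two summands with $\Lambda=L$ and $\Lambda=2L$, respectively. The expected supremum is then at most $2L\mathfrak R_{\rm U}+\frac{4L}q\sum_jw_j\mathfrak R_j$. ∎

### A.7 Proof of Corollary 1

Let $\eta_j=p(y_j=1\mid x)$. The conditional risk $c_j(z)=\eta_j\phi(z)+(1-\eta_j)\phi(-z)$ is convex, with $c_j'(0)=(2\eta_j-1)\phi'(0)$. Thus $d_j=c_j(0)-\inf_zc_j(z)$ is positive wherever $\eta_j\ne1/2$. On the event $W_j=\{(2\eta_j-1)g_j\le0\}$, convexity gives $c_j(g_j)\ge c_j(0)$.

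The infimum of $R_{\rm H}$ can be taken pointwise, since rational values of $z$ suffice. The excess $\ell$-risk $\mathcal E$ is therefore at least $\frac1q\sum_j\mathbb E[d_j\mathbb I(W_j)]$. For every $\epsilon>0$, the excess 0-1 risk is at most

$$\frac1q\sum_j\mathbb P(W_j,\ \eta_j\ne1/2)\le\frac1q\sum_j\mathbb P(0<d_j<\epsilon)+\frac{\mathcal E}\epsilon.$$

Let $\mathcal E\to0$ and then $\epsilon\to0$. ∎

### A.8 Proof of Theorem 4

Checking the four values of $(y_j,y_k)$ gives

$$(1-y_j)\ell(z,0)+(1-y_k)\ell(z,1)=\mathbb I(y_j\ne y_k)\ell(z,y_j)+M\,\mathbb I(y_j=y_k=0).$$

Set $z=g_j(x)-g_k(x)$, take expectations using Lemma 1, and sum over $j<k$. ∎

### A.9 Proof of Theorem 5

Each $P_j$ occurs in $q-1$ terms of (5). Replacing a point of $\mathcal D_j$ therefore changes $\hat R_{\rm R}(g)$ and $\tilde R_{\rm R}(g)$ by at most $(q-1)w_jC/n_j$. The squares of these bounds sum to $v_{\rm R}$ over all data points.

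The variable $Z=\hat R_{\rm R}(g)-\beta$ has mean $R_{\rm R}(g)+K-\beta\ge\gamma$, and the bias equals $\mathbb E|Z|-\mathbb EZ$. Lemma 3 gives the first claim. Applying (2) to $\tilde R_{\rm R}(g)$ gives the second. ∎

### A.10 Proof of Theorem 6

Apply Lemma 2 to $(R_{\rm R}+K,\hat R_{\rm R},\tilde R_{\rm R})$. By Appendix A.9, we may take $v=v_{\rm R}$, and the bias at $g^*_{\rm R}$ is at most $b_{\rm R}$.

Under $P_j$, the class $\{h-h':h,h'\in\mathcal G\}$ has Rademacher complexity $2\mathfrak R_j$, because $\sigma$ and $-\sigma$ have the same law. By (3), each of the $q-1$ terms of (5) involving $P_j$ contributes at most $4Lw_j\mathfrak R_j$ to the expected supremum. Summing over $j$ gives (6). ∎

### A.11 Proof of Corollary 2

The function $\psi=M/2-\phi$ is odd, non-decreasing and bounded. Its limit $\kappa$ at $+\infty$ is positive because $\phi'(0)<0$. Let $\eta_j=p(y_j=1\mid x)$, $e_{jk}=\eta_j-\eta_k$ and $z_{jk}=g_j-g_k$. The conditional $\ell$-risk of the pair $(j,k)$ is

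$$\frac M2\,p(y_j\ne y_k\mid x)-e_{jk}\psi(z_{jk}).$$

As $t\to\infty$, the scores $g_j=t\eta_j$ approach the infimum for all pairs at once. By bounded convergence, the excess $\ell$-risk is therefore

$$\mathbb E\sum_{j<k}\big(\kappa|e_{jk}|-e_{jk}\psi(z_{jk})\big)\ge\kappa\,\mathbb E\sum_{j<k}|e_{jk}|\,\mathbb I(e_{jk}z_{jk}\le0).$$

With $\psi=\frac12\operatorname{sign}$ and $\kappa=\frac12$, the left-hand formula gives the excess 0-1 risk, and is at most $\mathbb E\sum_{j<k}|e_{jk}|\mathbb I(e_{jk}z_{jk}\le0)$. Hence the excess 0-1 risk is at most $1/\kappa$ times the excess $\ell$-risk. ∎

## B Sharpness of the Ranking Bound

**Proposition 1.** *For every $0\le\lambda<\sqrt2$, there are a problem satisfying the assumptions of Theorem 6 and a $\delta\in(0,1)$ such that the estimation error exceeds $U_\lambda$ with probability greater than $\delta$. In this problem, $\mathcal G$ is closed under negation, $C$ bounds the loss everywhere, and $R_{\rm R}\ge\gamma>0$ on the whole class.*

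*Proof.* Let $q=2$ and let $y$ be uniform on $\{(0,1),(1,0)\}$, so that $w_1=w_2=1/2$ and $K=\beta=0$. Take $\mathcal G=\{h,-h\}$ with $h(x)=\operatorname{sign}x$. Let $\ell(z,0)$ be $(1+z)/2$ clipped to $[0,1]$, and let $\ell(z,1)=\ell(-z,0)$. Then $C=M=1$ and $L=1/2$.

Fix $t>0$ and an integer $m>t^2$. Set $n_1=m$ and $n_2=m^2$, and choose class-conditional densities with $P_1h=t/\sqrt m$ and $P_2h=0$. Every decision function has $g_1-g_2=2\theta h$ with $\theta\in\{-1,0,1\}$, and

$$R_{\rm R}=\frac12+\frac{\theta t}{4\sqrt m},\qquad\tilde R_{\rm R}=\hat R_{\rm R}=\frac12+\frac\theta4\big(\hat P_1h-\hat P_2h\big).$$

In particular, $\gamma=1/4$ is valid on the whole class.

If $\hat P_1h<\hat P_2h$, the empirical minimizer has $\theta=1$ and estimation error $t/(2\sqrt m)$. As $m\to\infty$, the Lindeberg central limit theorem gives $\sqrt m(\hat P_1h-\hat P_2h)\Rightarrow\mathcal N(t,1)$. The probability of this event thus tends to $\mathbb P(\mathcal N(0,1)>t)$. Let $\delta$ be half of that limit.

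On the other hand, $\mathfrak R_j\le n_j^{-1/2}$ and $\Delta'\le e^{-m/4}$, so

$$\limsup_{m\to\infty}\sqrt m\,U_\lambda\le1+\frac\lambda2\sqrt{\ln(1/\delta)}.$$

As $t\to\infty$, we have $\ln(1/\delta)\sim t^2/2$. Since $\lambda<\sqrt2$, the right-hand side is below $t/2$ for large $t$. Fix such a $t$ and take $m$ large. ∎

## C Overlapping Datasets

Suppose now that $(x_i,s_i)_{i=1}^n$ is one i.i.d. sample, that $\mathcal D_{\rm U}$ contains all the $x_i$, and that $\mathcal D_j$ contains those with $s_{ij}=0$. The datasets are then dependent and the $n_j$ are random. The estimators are defined when all $n_j\ge1$.

**Proposition 2.** *Let $\tau=\frac12+\sqrt{2\ln((q+1)/\delta)}$. For each of the following inequalities, the probability that all $n_j\ge1$ and the inequality fails is at most $\delta$:*

$$R_{\rm H}(\tilde g_{\rm H})-R_{\rm H}(g^*_{\rm H})\le2L\mathfrak R_{\rm U}+\frac{C\tau}{\sqrt n}+\frac1q\sum_jw_j\Big(4L\mathfrak R_j+\frac{2C\tau}{\sqrt{n_j}}\Big),$$

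$$R_{\rm R}(\tilde g_{\rm R})-R_{\rm R}(g^*_{\rm R})\le(q-1)\sum_jw_j\Big(4L\mathfrak R_j+\frac{C\tau}{\sqrt{n_j}}\Big).$$

*Proof.* Write $g^*$ for the relevant risk minimizer. We combine (1), which holds for every sample, with the inequality $|u|-a\le|u-a|$ for $a\ge0$.

For the Hamming loss, take $a=A_j(g^*)$. The estimation error is at most $T_{\rm U}+\frac1q\sum_jw_jT_j$, where

$$T_{\rm U}=\sup_{h\in\mathcal G}(P-\hat P)\ell(h,1)+\frac1q\sum_j\big|(P-\hat P)\ell(g_j^*,1)\big|,$$

$$T_j=\sup_{h\in\mathcal G}(P_j-\hat P_j)\big(\ell(h,0)-\ell(h,1)\big)+\sum_{r\in\{0,1\}}\big|(P_j-\hat P_j)\ell(g_j^*,r)\big|.$$

For the ranking loss, take $a=R_{\rm R}(g^*)+K-\beta$, and let

$$F_j(g)=\sum_{k>j}\ell(g_j-g_k,0)+\sum_{k<j}\ell(g_k-g_j,1).$$

The estimation error is at most $\sum_jw_jT_j'$, where

$$T_j'=\sup_g(P_j-\hat P_j)F_j(g)+\big|(P_j-\hat P_j)F_j(g^*)\big|.$$

Each of these variables depends on one dataset only. The set $\mathcal D_{\rm U}$ is i.i.d. from $P$. For each fixed $j$, conditionally on $(s_{ij})_{i\le n}$, the set $\mathcal D_j$ is i.i.d. from $P_j$. An average of $m$ i.i.d. variables in $[0,B]$ has mean absolute deviation at most $B/(2\sqrt m)$. Together with (3), this gives the following bounds, the last two rows being conditional.

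| Variable | Bound on the mean | Bound on the differences |
|---|---|---|
| $T_{\rm U}$ | $2L\mathfrak R_{\rm U}+C/(2\sqrt n)$ | $2C/n$ |
| $T_j$ | $4L\mathfrak R_j+C/\sqrt{n_j}$ | $4C/n_j$ |
| $T_j'$ | $(q-1)\big(4L\mathfrak R_j+C/(2\sqrt{n_j})\big)$ | $2(q-1)C/n_j$ |

Apply (2) to each variable with failure probability $\delta/(q+1)$, and remove the conditioning. Each inequality involves at most $q+1$ variables, so a union bound completes the proof. ∎
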